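\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{On Ornstein-Uhlenbeck towers of unbounded height}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A tower is an Ornstein-Uhlenbeck process driven by a second one, itself
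driven by a third, and so on, with real nonpositive parameters and zero
initial values. Only the top level is observed, continuously on $[0,T]$.
We estimate the sum $\theta^*$ of the parameters at rate $\sqrt T$ with the
variance $-2\theta^*$ of a single Ornstein-Uhlenbeck process, uniformly over
all heights, provided that $1/\log T\le-\theta^*\le\log T$. This is
impossible if complex parameters are allowed. Under a fixed bound on
$|\theta^*|$, we also find the asymptotic minimax risk of predicting the
drift, for every height $p$. It is equivalent to $(p/2)\log T$ if and only if
$p=o(\log^2T)$, and it is equivalent to $7\log^3T/(12\pi^2)$ when the height
is unrestricted.
\end{abstract}

\maketitle

\section{INTRODUCTION AND MOTIVATION}

Drift estimation for the Ornstein-Uhlenbeck process is a classical subject
\cite{K04}, \cite{LS}. When the parameter $\theta$ is negative, the maximum
likelihood estimator
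\begin{equation}\label{NAIVE}
\wh\theta_T=\frac{X_T^2-T}{2\int_0^TX_t^2\dd t}
\end{equation}
is asymptotically normal with variance $-2\theta$. Bercu, Pro\"ia and Savy
\cite{BPS} replaced the Brownian noise by a hidden Ornstein-Uhlenbeck process
with parameter $\rho\le0$. They found that $\wh\theta_T$ then estimates
$\theta^*=\theta+\rho$, with asymptotic variance $-2\theta^*$. A fractional
version is studied in \cite{EEV}, and non-ergodic second-order equations in
\cite{LL}. Iterated Ornstein-Uhlenbeck operators of a given order were
introduced in \cite{ACC}. They are closely related to continuous-time
autoregressions, whose likelihood theory at a given order is in \cite{BDY}.

The result of \cite{BPS} says that the sum is estimated as accurately as if
there were a single level, without knowing whether the second level is
present. We ask whether this remains true when nothing is known about the
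number of levels. A \emph{tower of height $p$} is the system
\begin{equation}\label{MOD}
X^{(0)}=W,\qquad
\dd X^{(j)}_t=\theta_jX^{(j)}_t\dd t+\dd X^{(j-1)}_t,\qquad 1\le j\le p,
\end{equation}
where $W$ is a standard Brownian motion, $\theta_j\le0$ and $X_0^{(j)}=0$. We
observe $X=X^{(p)}$ on $[0,T]$ and put $\theta^*=\theta_1+\dots+\theta_p$.
Parameters may coincide or vanish. The estimator \eqref{NAIVE} already fails
at height three. Indeed, for negative parameters the ergodic theorem gives
\[
\lim_{T\to\infty}\wh\theta_T
=-\pi\Big(\int_{\mathbb R}\prod_{j=1}^p(1+\theta_j^2u^2)^{-1}\dd u\Big)^{-1}
\qquad\text{a.s.},
\]
which equals $-8/3$ for $\theta=(-1,-1,-1)$.

The answer to the question is nevertheless positive. We construct one
estimator which is asymptotically normal with variance $-2\theta^*$,
uniformly over all towers of all heights with
$1/\log T\le-\theta^*\le\log T$. For a fixed known height and distinct
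negative parameters, this variance is what the classical theory gives: the
Fisher information is the Cauchy matrix $(-1/(\theta_i+\theta_j))$, and the
entries of its inverse add up to $-2\theta^*$. What is new is the uniformity,
which covers heights growing arbitrarily fast with $T$. It requires real
parameters. In the class of \cite{ACC}, where they may be complex, we show
that $\theta^*$ has no uniformly consistent estimator.

The rest of the tower cannot be learnt for free, and our second result gives
its price. In a regular model with $p$ parameters, the cumulative prediction
risk is asymptotically $(p/2)\log T$ \cite{CB}, \cite{R86}. For discrete-time
linear systems, spectral filtering \cite{HSZ} shows that real spectra can be
handled with polylogarithmically many features, and polylogarithmic regret
bounds are proved in \cite{MH}. Exact constants are known for some
infinite-memory models in which each coefficient is bounded separately
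\cite{A26}. We know of no exact constant for a real-rooted model of growing
order. For towers with bounded $|\theta^*|$, we obtain the first-order
asymptotics of the minimax risk uniformly in $p$. They change form at
$p=\log^2T/(2\pi^2)$.

Several general ideas are borrowed. One-step correction after sample
splitting goes back to Le Cam and Bickel \cite{B82}, and is used for hidden
Ornstein-Uhlenbeck processes in \cite{K19}. The passage from entropy to
prediction risk follows \cite{YB}. The entropy calculation is in the spirit
of \cite{KT}. It uses weighted Leja points \cite{ST} and Vitushkin's way of
counting cubes \cite{YC}.

Section \ref{SC-EST} defines the estimator. The two main theorems are stated
and proved in Section \ref{SC-MR}, with the help of lemmas collected in
Section \ref{SC-TOOLS}. Section \ref{SC-TEST} derives a test on $\theta^*$
and treats complex parameters.

\section{ONE-STEP ESTIMATION}\label{SC-EST}

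The process $(T^{-1/2}X_{Tt})_{0\le t\le1}$ is a tower with parameters
$T\theta_j$. We therefore work on $[0,1]$ with the \emph{rates}
$a_j=-T\theta_j\ge0$. The rescaled process is still denoted by $X$, and its
law by $P_a$. Put $|a|=\sum a_j$ and
\[
\cA(p,M)=\{a\in[0,\infty)^p:\ |a|\le M\},\qquad L=\log(1+M),
\]
and let $\cA(\infty,M)$ be the union over $p$. Throughout, $M$ is larger than
an absolute constant. The constants $c$, $C$ and those implied by $O(\cdot)$
are absolute. We write $\cL f$ for the Laplace transform of $f$, and
\[
\|f\|_{(x)}^2=\int_0^\infty e^{-2xt}f(t)^2\dd t .
\]

A real rational function $F=1+\cL f$ acts on continuous paths by
$FX=X+f*X$, and products act by composition. For a continuous semimartingale
starting from zero,
\begin{equation}\label{ACT}
\dd(FX)_t=\dd X_t+\Big(\int_0^tf(t-u)\dd X_u\Big)\dd t.
\end{equation}
With this notation, \eqref{MOD} reads
\[
E_aX=W\qquad\text{where}\qquad E_a(s)=\prod_j\Big(1+\frac{a_j}s\Big).
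\]
Hence $\dd X_t=\mu^a_t\dd t+\dd W_t$, where $\mu^a_t$ is a linear functional
of the past of $X$. The log-likelihood with respect to Wiener measure is
$\int\mu^a\dd X-\frac12\int(\mu^a)^2\dd t$.

Let $N_a(u)$ be the number of $j$ such that $a_j>u$, and set
\begin{equation}\label{CEP}
k_a(t)=\sum_j\frac{1-e^{-a_jt}}t=\int_0^\infty e^{-ut}N_a(u)\dd u .
\end{equation}
For a single rate $u$ we write $k_u$. We have $0\le k_a\le k_a(0)=|a|$ and
$\log E_a=\cL k_a$. Consequently,
\begin{equation}\label{EXP}
\frac{E_b}{E_a}=1+\cL g\qquad\text{with}\qquad
g=\sum_{n\ge1}\frac{\kappa^{*n}}{n!},\qquad\kappa=k_b-k_a .
\end{equation}

We now define the estimator. Take
\[
M=T\log T,\quad r=\lceil M^{1/20}\rceil,\quad\eps=r^7,\quad\lambda=r^{18},
\quad t_0=1/L,\quad\ell=1-t_0 .
\]
Let $\cN\subset\cA(\infty,M)$ be the finite set of Lemma \ref{L-NET}. Let
$\wh b$ maximize over $\cN$ the likelihood of the observations on $[0,t_0]$.
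For $b\in\cN$, define the filtered residual
\[
U^b=HE_bX\qquad\text{where}\qquad H(s)=\Big(\frac s{s+3r}\Big)^r,
\]
and define $\varphi_b$ and $\psi_b$ by
\[
B_b(s)=\frac s{s+\lambda}\prod_j\frac{s-b_j}{s+b_j},\qquad
\cL\varphi_b=1-B_b,\qquad\psi_b(t)=e^{-\eps t}\varphi_b(t).
\]
Observe that $|B_b|\le1$ on the closed right half-plane. The serial
correlation left in the residual is measured by
\[
S_b=\frac1\ell\int_{t_0}^1\Big(\int_{t_0}^t\psi_b(t-u)\dd U^b_u\Big)\dd U^b_t .
\]
Let $\wh m$ be the point of $[0,2M]$ nearest to $|\wh b|-S_{\wh b}$. Our
estimator of $\theta^*$ is
\begin{equation}\label{EST}
\wt\theta_T=-\wh m/T .
\end{equation}
It depends only on $T$ and on the observed path.

\section{MAIN RESULTS}\label{SC-MR}

Denote by $\cT_T$ the set of all parameters of \eqref{MOD}, of any height,
such that $1/\log T\le-\theta^*\le\log T$. Let $\Phi$ be the standard normal
distribution function.

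\begin{thm}\label{T-AN}
We have the uniform asymptotic normality
\begin{equation}\label{CLT}
\lim_{T\to\infty}\ \sup_{\theta\in\cT_T}\ \sup_{x\in\mathbb R}
\Big|P_\theta\Big(\sqrt T(\wt\theta_T-\theta^*)\le x\sqrt{-2\theta^*}\Big)
-\Phi(x)\Big|=0 .
\end{equation}
Moreover,
\begin{equation}\label{RISK}
\lim_{T\to\infty}\ \sup_{\theta\in\cT_T}\
\frac{T\,\dE_\theta[(\wt\theta_T-\theta^*)^2]}{-2\theta^*}=1,
\end{equation}
and for any other estimator the lower limit of this supremum is at least $1$.
\end{thm}

\begin{proof}
If $\theta\in\cT_T$, then $M/L^2\le|a|\le M\le r^{20}$. Say that
$b\in\cA(\infty,M)$ is \emph{close} to $a$ if
\begin{equation}\label{CLOSE}
\|k_b-k_a\|_{(\sigma)}\le L^3\qquad\text{where }\sigma=L^7 .
\end{equation}
By Lemma \ref{L-PILOT}, $\wh b$ is close to $a$ outside an event of
probability $O(M^{-4})$.

Fix a deterministic $b\in\cN$ close to $a$, and write $\varphi,\psi$ for
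$\varphi_b,\psi_b$. We have $U^b=(1+\cL g)W$, where
$g=\sum_{n\ge1}\kappa^{*n}/n!$ and now
\[
\kappa=k_b-k_a-rk_{3r}.
\]
Lemmas \ref{L-FREQ} and \ref{L-KEY} provide three estimates:
\begin{gather}
\|g\|_{L^2(0,1)}\le Cr,\label{IN1}\\
\int_0^\infty\psi\,(k_b-k_a)\dd t=|b|-|a|+O(r^9),\label{IN2}\\
\|\varphi\|_{(x)}^2=2|a|+O(r^{18})\qquad\text{for }0\le x\le2\eps.\label{IN3}
\end{gather}

Let $\sA$ and $\sG$ be the operators on $L^2(0,1)$ with kernels
$\psi(t-u)\mathbf 1_{\{t_0<u<t\}}$ and $g(t-u)\mathbf 1_{\{u<t\}}$. The
operator norm of $\sA$ is at most $\sup_{\re s\ge0}|1-B_b(s)|\le2$, and
$\|\sG\|_{\HS}\le Cr$ by \eqref{IN1}. Write $(\sA\dot W)_t$ for the Wiener
integral of the kernel of $\sA$ with respect to $u$, and similarly for the
other operators. By \eqref{ACT},
\[
\ell S_b=Z_b+\int_0^1(\sA\sG\dot W)_t\dd W_t
+\int_0^1\big((\sA+\sA\sG)\dot W\big)_t(\sG\dot W)_t\dd t,
\]
where $Z_b=\int_0^1(\sA\dot W)_t\dd W_t$. The second term is centered, with
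variance $\|\sA\sG\|_{\HS}^2\le Cr^2$. The third has mean
$\langle\sA,\sG\rangle_{\HS}+O(r^2)$ and variance at most
$2\|(\sA+\sA\sG)^*\sG\|_{\HS}^2\le Cr^4$. Therefore
\begin{equation}\label{DEC}
\ell S_b=Z_b+Y_b+\int_0^\infty(\ell-t)_+\psi(t)g(t)\dd t+O(r^2),
\end{equation}
where $Y_b$ belongs to the second Wiener chaos, $\dE[Y_b^2]\le Cr^4$, and the
last term is deterministic.

Next we evaluate the integral in \eqref{DEC}. Since
$k_{3r}(t)\le\min(3r,1/t)$, \eqref{CLOSE} gives
$\|\kappa\|_{(\sigma)}\le Cr^{3/2}$. As $\eps\ge2\sigma$, it follows that
\[
\int_0^\infty e^{-\eps t}|\kappa(t)|\dd t\le Cr^{3/2}\eps^{-1/2}=Cr^{-2},
\qquad\|t\kappa\|_{(\eps)}\le Cr^{3/2}\eps^{-1}.
\]
Young's inequality then yields $\|g-\kappa\|_{(\eps)}\le Cr^{-1/2}$. We also
have $\|\varphi\|_{(0)}\le Cr^{10}$ and $|(\ell-t)_+-\ell|\le t$. By the
Cauchy--Schwarz inequality, the integral in \eqref{DEC} thus equals
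$\ell\int_0^\infty\psi\kappa\dd t+O(r^{19/2})$. Furthermore,
\[
r\int_0^\infty\psi k_{3r}\dd t=r\int_0^{3r}\big(1-B_b(u+\eps)\big)\dd u=O(r^2).
\]
Together with \eqref{IN2}, this shows that
\begin{equation}\label{DEC2}
|b|-S_b-|a|=-(Z_b+Y_b)/\ell+O(r^{19/2}).
\end{equation}

The variance of $Z_b$ is $v_b=\int_0^\infty(\ell-t)_+\psi(t)^2\dd t$. Since
$\ell e^{-2\eps t}-1/\eps\le(\ell-t)_+\le\ell$, \eqref{IN3} gives
\[
v_b=2\ell|a|+O(r^{18}).
\]
In addition, $Z_b=\sum_i\xi_i(\zeta_i^2-1)$, where the $\zeta_i$ are
independent standard normal variables and the $\xi_i$ are the eigenvalues of
$(\sA+\sA^*)/2$, so that $|\xi_i|\le2$. By the Berry--Esseen theorem, the
distribution function of $Z_b/\sqrt{v_b}$ is within $Cv_b^{-1/2}$ of $\Phi$.

It remains to substitute $\wh b$ for $b$. The variables $Z_b$ depend only on
the increments of $W$ after $t_0$, so they are independent of $\wh b$. The
$Y_b$ are not, but they satisfy the hypercontractive inequality
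$\|Y_b\|_{L^q}\le(q-1)\|Y_b\|_{L^2}$ for $q\ge2$, see \cite{J97}. Since
$\log\#\cN\le CL^3$, the choice $q=L^3$ gives
\[
\dE\Big[\max_{b\text{ close to }a}Y_b^2\Big]\le Cr^4L^6 .
\]
Now $r^{19}/|a|\le CL^2/r$ tends to zero. Hence, on the event that $\wh b$ is
close to $a$, \eqref{DEC2} shows that
$(|\wh b|-S_{\wh b}-|a|)/\sqrt{2|a|}$ differs from
$-Z_{\wh b}/\sqrt{v_{\wh b}}$ by a term tending to zero in $L^2$, uniformly
in $a$. The truncation to $[0,2M]$ acts with probability tending to zero
uniformly, and it never increases the error. The exceptional event
contributes $O(M^{-2})$ to $\dE[(\wh m-|a|)^2]$. This proves \eqref{CLT} and
the upper bound in \eqref{RISK}.

Finally, $\cT_T$ contains the ordinary Ornstein-Uhlenbeck processes with
parameter near $-1$. That model is locally asymptotically normal with
information $-1/(2\theta)$. The H\'ajek--Le Cam minimax bound \cite{K04} gives
the lower bound for every estimator.
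\end{proof}

Our second result concerns the whole drift
$\mu^\theta_t=\sum_j\theta_jX^{(j)}_t$ of \eqref{MOD}. For $m>0$ and
$1\le p\le\infty$, let
\[
R_T(p,m)=\inf_{\wh\mu}\ \sup_\theta\ \frac12\,
\dE_\theta\int_0^T(\wh\mu_t-\mu^\theta_t)^2\dd t .
\]
The infimum is over progressively measurable functionals of $X$. The supremum
is over towers of height at most $p$ with $-\theta^*\le m$. The value
$p=\infty$ means that the height is unrestricted.

\begin{thm}\label{T-PRED}
Put $L=\log(1+mT)$, $\beta=\min(1,(\log p)/L)$ and
\[
\Lambda=\begin{cases}
\dfrac{pL}2-\dfrac{\pi\sqrt2}3\,p^{3/2}&\text{if }p\le\dfrac{L^2}{2\pi^2},\\[2ex]
\dfrac{1+6\beta+6\beta^2-6\beta^3}{12\pi^2}\,L^3&\text{otherwise}.
\end{cases}
\]
There are absolute constants $C$ and $M_0$ such that, for $mT\ge M_0$ and all
$1\le p\le\infty$,
\[
|R_T(p,m)-\Lambda|\le C\min(p,L^2)\log L .
\]
\end{thm}

\begin{proof}
The risk is invariant under rescaling, so we work on $\cA(p,M)$ with $M=mT$.
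Put $q_*=\min(p,L^2)$. For $y,y_1,\dots,y_q\in[0,L]$, define
\begin{gather*}
V(y)=\frac y2+\min(\log p,L-y),\\
\cE(y_1,\dots,y_q)=\sum_jV(y_j)-\sum_{i<j}w(y_i-y_j),
\qquad w(x)=\log\coth\frac{|x|}2 .
\end{gather*}
We bound the risk from both sides by this energy, which is evaluated in Lemma
\ref{L-EN}. The link is Cauchy's determinant
\begin{equation}\label{CAUCHY}
\det\Big(\frac1{x_j+b_i}\Big)
=\frac{\prod_{i<j}(x_j-x_i)(b_j-b_i)}{\prod_{i,j}(x_j+b_i)} .
\end{equation}

For a finite set $\cP$ of towers, let $\bar P$ be the uniform mixture of
their laws, and let $\bar\mu_t$ be the posterior mean of the drift at time
$t$. By It\^o's formula, the log-density of $\bar P$ with respect to Wiener
measure is $\int\bar\mu\dd X-\frac12\int\bar\mu^2\dd t$. Hence, for every $a$,
\begin{equation}\label{MIX}
\frac12\dE_a\int_0^1(\bar\mu_t-\mu^a_t)^2\dd t=\KL(P_a,\bar P)
\le\log\#\cP+\min_{b\in\cP}\KL(P_a,P_b).
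\end{equation}
The predictor $\bar\mu$ also minimizes the average risk over $\cP$. So, if
$\cP\subset\cA(p,M)$, then $R_T(p,m)$ is at least the mutual information
between $X$ and a uniform element of $\cP$.

\smallskip
\emph{Upper bound.} By \eqref{MIX} and Lemma \ref{L-DIST}, it is enough to
cover $\cA(p,M)$ by $\exp(\Lambda+Cq_*\log L)$ sets on which
$\|k_a-k_b\|_{(1)}\le C$. Choose successively $y_i\in[0,L]$ attaining
\[
\gamma_i=\max_{0\le y\le L}\exp\Big(V(y)-\sum_{l<i}w(y-y_l)\Big).
\]
The sequence $(\gamma_i)$ is nonincreasing, and
$\gamma_1\cdots\gamma_q=\exp\cE(y_1,\dots,y_q)$. If $\gamma_q>L^{-2}$, then
$\sum_{i<j\le q}w(y_i-y_j)\le q(L+2\log L)$. On the other hand, counting the
pairs that lie in a common unit interval bounds this sum from below by
$\frac12w(1)(q^2/(L+1)-q)$. The number $d$ of indices with $\gamma_i>L^{-2}$
is therefore at most $CL^2$.

Let $\mathcal H_i$ be the span in $L^2(0,\infty)$ of the functions
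$\exp(-e^{y_l}t)$ with $l<i$. By Gram's formula and \eqref{CAUCHY}, for
$1\le x\le1+M$, the distance from $e^{-xt}$ to $\mathcal H_i$ is
\[
\frac1{\sqrt{2x}}\prod_{l<i}\Big|\frac{x-e^{y_l}}{x+e^{y_l}}\Big|
\le\frac{\gamma_i\,e^{-V(\log x)}}{\sqrt x}
\le\gamma_i\Big(\frac1{px}+\frac1{1+M}\Big).
\]
We have $N_a\le p$ and $\int N_a\le M$. Thus, by \eqref{CEP}, the distance
from $e^{-t}k_a$ to $\mathcal H_i$ is at most $(L+1)\gamma_i$. Let
$F(a)\in\mathbb R^d$ be the coordinates of $e^{-t}k_a$ along the Gram--Schmidt
basis of $\mathcal H_{d+1}$. Then $|F_i(a)|\le(L+1)\gamma_i$, and the
component orthogonal to $\mathcal H_{d+1}$ has norm at most $1$.

Divide $\mathbb R^d$ into closed cubes of side $1/L$, whose diameter is at
most $C$. The cubes meeting the box $\prod_i[-2L\gamma_i,2L\gamma_i]$ involve
at most $CL^2\gamma_i$ grid values in direction $i$. If $p\ge d$, their number
is at most $\exp(\cE(y_1,\dots,y_d)+Cd\log L)$, and Lemma \ref{L-EN}
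concludes.

Suppose that $p<d$. Assign each $a_j$ to one of the intervals of Lemma
\ref{L-NET}, which can be done in $(CL)^p$ ways, and fix the assignment. That
lemma gives a polynomial map $\wt F$ of degree $O(L)$ such that
$|\wt F-F|\le M^{-5}$ for the towers concerned. For them, $\wt F(a)$ lies in
the above box. Write $a_j$ as an affine function of $x_j$, where
$x_j^2+x_j'^2=1$. Then $\wt F$ is defined on a $p$-dimensional algebraic torus
in $\mathbb R^{2p}$. Call its image $\Sigma$. Every projection of $\Sigma$ on
$p+1$ coordinates is Lebesgue-null. After translating the grid, we may
therefore assume that $\Sigma$ meets no face of codimension larger than $p$.

For each cube meeting both $\Sigma$ and the box, select a face $\phi$ of least
dimension that meets $\Sigma$, possibly the cube itself. Let $A$ be its affine
hull. Since $\Sigma$ avoids the relative boundary of $\phi$, the set
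$\wt F^{-1}(\phi)$ is a nonempty union of connected components of
$\wt F^{-1}(A)$. Distinct selected faces in $A$ use distinct components. By
Milnor's theorem \cite{M64}, a subset of $\mathbb R^n$ defined by polynomial
equations of degree at most $k$ has at most $k(2k-1)^{n-1}$ components. So
each $A$ carries at most $(CL)^{2p}$ selected faces. Each face belongs to at
most $2^p$ cubes. Since $A$ fixes at most $p$ coordinates, there are at most
$(d+1)^p\prod_{i\le p}(CL^2\gamma_i)$ possible $A$. In total we obtain at most
$\exp(\cE(y_1,\dots,y_p)+Cp\log L)$ sets, and Lemma \ref{L-EN} concludes
again.

\smallskip
\emph{Lower bound.} Now let $y_1<\dots<y_q$ be the points of Lemma
\ref{L-EN}(ii). Put
\[
b_j=e^{y_j}/L^2\ge L^8,\qquad
n_j=\max\big(1,\lfloor\min(p,e^{L-y_j})/q\rfloor\big).
\]
For $x$ in the box $\prod_j[(1-L^{-3})b_j,b_j]$, let $a(x)$ be the tower in
which the rate $x_j$ is repeated $n_j$ times. Since $n_j\le p/q$,
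$n_j\le e^{L-y_j}$ and $q\le L^2/4$, it belongs to $\cA(p,M)$. We also have
$n_j\sqrt{b_j}\ge e^{V(y_j)}L^{-3}$. Consider the map with coordinates
\[
\int_0^\infty k_{a(x)}(t)e^{-b_it}\dd t=\sum_jn_j\log(1+x_j/b_i),
\qquad1\le i\le q .
\]
Its Jacobian matrix is $(n_j/(x_j+b_i))$. The spacing of the $y_j$ gives
$x_j-x_i\ge(1-2L^{-2})(b_j-b_i)$ for $i<j$. By \eqref{CAUCHY}, the Jacobian
determinant is at least $e^{-Cq}\Delta\prod n_j$, where
\[
\Delta=\det\Big(\frac1{b_i+b_j}\Big)
=\exp\Big(-2\sum_{i<j}w(y_i-y_j)\Big)\prod_j\frac1{2b_j}.
\]
The map is injective. Indeed, its increment between $x'$ and $x$ is
$J(x-x')$, where the $j$th column of $J$ is the average of the $j$th Jacobian
column between $x'_j$ and $x_j$. By multilinearity, $\det J$ is an average of
positive determinants.

As $\Delta$ is the Gram determinant of the functions $e^{-b_it}$, the
orthogonal projections of the $k_{a(x)}$ on their span fill a set of volume
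at least
\[
e^{-Cq}\sqrt\Delta\,\prod_j(n_jb_jL^{-3})
\ge\exp\big(\cE(y_1,\dots,y_q)-Cq\log L\big).
\]
A ball of radius $L^3$ has volume at most $(2L^3)^q$. Since $\Lambda<L^3/2$,
we can therefore choose a set $\cP$ of such towers, with
\[
\Lambda-Cq_*\log L\le\log\#\cP\le L^3,
\]
whose kernels are at mutual distance at least $L^3$ in $L^2(0,\infty)$.

For distinct $a,a'\in\cP$, the functions $N_a$ and $N_{a'}$ agree on
$[0,L^8/2)$, so that $|k_a(t)-k_{a'}(t)|\le2Me^{-L^8t/2}$. With $\tau=L^{-5}$,
it follows that $\int_0^{\tau/2}(k_a-k_{a'})^2\dd t\ge L^6-1\ge1/\tau$. By
Lemma \ref{L-DIST}, maximum likelihood over $\cP$ errs with probability at
most $\exp(L^3-c\lfloor L^5\rfloor)$. By Fano's inequality, the mutual
information is at least $\log\#\cP-1$, which completes the proof.
\end{proof}

\begin{rem}
The relative error in Theorem \ref{T-PRED} is $O((\log L)/L)$, uniformly in
$p$. For fixed $m$, we thus have $R_T(p,m)\sim(p/2)\log T$ if and only if
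$p=o(\log^2T)$. From $p=L^2/(2\pi^2)$ up to $p=T^{o(1)}$, the risk remains
equivalent to $\log^3T/(12\pi^2)$. It increases again at polynomial heights,
where repeated rates matter, and
\[
R_T(\infty,m)\sim\frac7{12\pi^2}\log^3T .
\]
\end{rem}

\begin{rem}
The estimator \eqref{EST} is a theoretical one. Its first stage searches a set
of up to $\exp(C\log^3T)$ towers, and the exponents in its definition have not
been optimized.
\end{rem}

\section{SOME TECHNICAL TOOLS}\label{SC-TOOLS}

Let $\alpha_t(a,b)=\int\sqrt{\dd P_a\dd P_b}$ be the Hellinger affinity of the
two laws restricted to $[0,t]$. It bounds the $P_a$-probability that the
likelihood of $b$ on $[0,t]$ is at least that of $a$.

\begin{lem}\label{L-DIST}
Let $\kappa=k_b-k_a$. Then
$\KL(P_a,P_b)\le\frac12(\exp\|\kappa\|_{L^2(0,1)}-1)^2$. Moreover, if
$0<\tau\le t\le1$ and $\tau\int_0^{\tau/2}\kappa^2\ge1$, then
$\alpha_t(a,b)\le\exp(-c\lfloor t/\tau\rfloor)$.
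\end{lem}

\begin{proof}
By \eqref{ACT}, \eqref{EXP} and Girsanov's theorem,
\begin{equation}\label{KL}
\KL(P_a,P_b)=\frac12\int_0^1(1-t)g(t)^2\dd t,
\end{equation}
and Young's inequality gives the first assertion.

Let $\sK$ be convolution by $\kappa$ on $L^2(0,v)$. The quantity
$\|\sK\|_{\HS}^2=\int_0^v(v-u)\kappa(u)^2\dd u$ is continuous in $v$ and is at
least $1/2$ at $v=\tau$. Choose $v\le\tau$ such that $\|\sK\|_{\HS}=1/10$. The
invertible map $E_b$ sends $P_b$ to Wiener measure. It sends $P_a$ to the
centered Gaussian law whose noise has covariance $e^{\sK}e^{\sK^*}$. The
eigenvalues $\eta_i$ of this operator lie in $[e^{-1/5},e^{1/5}]$, and
\[
\Big(\sum_i(\eta_i-1)^2\Big)^{1/2}
\ge\|\sK+\sK^*\|_{\HS}-\Big(e^{1/5}-\frac65\Big)>\frac1{10},
\]
because $\|\sK+\sK^*\|_{\HS}=\sqrt2/10$. Consequently,
\[
\alpha_\tau\le\alpha_v
=\prod_i\Big(\frac{2\sqrt{\eta_i}}{1+\eta_i}\Big)^{1/2}\le e^{-c}.
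\]
Finally, under $P_a$ and given the path up to time $u$, the law of
$(X_{u+h}-X_u)_{h\le\tau}$ is a translate of $P_a$ restricted to $[0,\tau]$.
The same holds for $P_b$. Translating two centered Gaussian laws cannot
increase their affinity. This is clear from the explicit formula in finite
dimension, and the affinity is the limit of those of the finite-dimensional
marginals. Hence $\alpha_{u+\tau}\le\alpha_u\alpha_\tau$, and the lemma
follows.
\end{proof}

\begin{lem}\label{L-NET}
The interval $[0,M]$ is covered by $O(L)$ intervals, on each of which there is
a function-valued polynomial $\Pi$ of degree $O(L)$ such that
$\|k_u-\Pi(u)\|_{(1)}\le uM^{-6}$. Moreover, there is a set
$\cN\subset\cA(\infty,M)$ with $\log\#\cN\le CL^3$ such that every
$a\in\cA(\infty,M)$ satisfies $\|k_a-k_{a^\circ}\|_{(1)}\le M^{-4}$ for some
$a^\circ\in\cN$.
\end{lem}

\begin{proof}
The map $u\mapsto k_u/u=\int_0^1e^{-uxt}\dd x$ is analytic for $\re u>-1$,
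with norm $\|\cdot\|_{(1)}$ at most $1$ for $\re u\ge-1/2$. Take the intervals
$[0,1],[1,2],[2,4],\dots$ For each of them, the concentric disc whose radius
is the length of the interval lies in $\re u\ge-1/2$. The Taylor polynomial of
degree $\lceil10L\rceil$ at the center thus has error at most
$2^{-10L}\le M^{-6}$ on the interval. Multiplying it by $u$ gives $\Pi$.

Summing over the rates, every $k_a$ lies within $M^{-5}$ of a fixed space of
dimension $O(L^2)$, and $\|k_a\|_{(1)}\le M$. Take for $\cN$ a maximal
$M^{-4}$-separated set. By comparison of volumes, $\#\cN\le(CM^5)^{CL^2}$.
\end{proof}

\begin{lem}\label{L-PILOT}
For every $a\in\cA(\infty,M)$, the $P_a$-probability that $\wh b$ is not close
to $a$ is at most $CM^{-4}$.
\end{lem}

\begin{proof}
By Lemma \ref{L-DIST} and Pinsker's inequality, $P_a$ and $P_{a^\circ}$ are
within $CM^{-4}$ in total variation. Let $\tau=L^{-5}$, and suppose that
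$b\in\cN$ is not close to $a$. The part $t>\tau/2$ contributes at most
$M^2e^{-L^2}\le1$ to $\|k_b-k_a\|_{(\sigma)}^2$. Hence
$\int_0^{\tau/2}(k_b-k_{a^\circ})^2\dd t\ge L^5=1/\tau$, and
\[
P_{a^\circ}(\wh b=b)\le\alpha_{t_0}(a^\circ,b)\le\exp(-c\lfloor L^4\rfloor).
\]
It only remains to sum over $\cN$.
\end{proof}

In the next two lemmas, $a,b\in\cA(\infty,M)$ and $b$ is close to $a$. Put
$D=N_a-N_b$, so that $\int|D|\le2M$, and
\[
K(s)=\log\frac{E_a(s)}{E_b(s)}=\int_0^M\frac{D(u)}{s+u}\dd u,\qquad
\Omega=\{s:\ \re s\ge0,\ |s|\ge r\}.
\]

\begin{lem}\label{L-FREQ}
We have $|K|\le1$ on $\Omega$ and
$\int_{|\omega|\ge r}|K(i\omega)|^2\dd\omega\le CL^6$. Moreover, the function
$g$ defined by $\cL g=HE_b/E_a-1$ satisfies \eqref{IN1}.
\end{lem}

\begin{proof}
For $\re s\ge0$, we have $|K^{(21)}(s)|\le CM|s|^{-22}$. On $\Omega$, the
finite difference of $K$ of order $21$ and step $2\sigma$ is therefore at most
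$CM\sigma^{21}|s|^{-22}\le1/|s|$. In other words,
\[
\Big|K(s)-\sum_{j=1}^{21}(-1)^{j-1}\binom{21}jK(s+2j\sigma)\Big|\le\frac1{|s|}.
\]
Now $K=\cL(k_a-k_b)$. By \eqref{CLOSE} and the Cauchy--Schwarz inequality,
$|K(s+2j\sigma)|\le L^3/\sqrt{2\sigma}\le L^{-1/2}$. By Plancherel's theorem,
$\int|K(2j\sigma+i\omega)|^2\dd\omega\le2\pi L^6$. This proves the first two
assertions.

Write $\cL g=(H-1)+H(e^{-K}-1)$. Since
$|H(i\omega)-1|\le\min(2,3r^2/|\omega|)$, the first term is the transform of a
function with norm $O(r)$ in $L^2(0,\infty)$. The second term is rational, it
vanishes at infinity, and its poles lie in $(-\infty,0]$. We may thus invert
it along the boundary of $\Omega$. By Plancherel's theorem, the two half-lines
contribute a function with $L^2$ norm $O(L^3)$. On the half-circle,
$|e^{st}H(s)|\le(e/3)^r\le1$ for $t\le1$, so its contribution is $O(r)$
uniformly on $[0,1]$.
\end{proof}

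The next lemma is the heart of Theorem \ref{T-AN}. The error of the first
stage is of order $\sqrt M$, up to logarithms. The lemma shows that the
correction removes it to a smaller order, however many rates there are.

\begin{lem}\label{L-KEY}
The estimates \eqref{IN2} and \eqref{IN3} hold.
\end{lem}

\begin{proof}
Write $B=B_b$ and $\delta=\int D=|a|-|b|$. Integrals over unbounded parts of
the imaginary axis are understood as symmetric limits. The function $B(-s)$ is
analytic for $\re s\le0$ and tends to $1$ at infinity. Closing the contour to
the left gives
\[
\frac1{2\pi}\int_{\mathbb R}\frac{B(-i\omega)}{i\omega+u}\dd\omega
=B(u)-\frac12,
\]
with uniform convergence for $0<u\le M$. Integrate this against $D$. Since
$|B(-i\omega)|\le|\omega|/\lambda$ and $|K(i\omega)|\le2M/|\omega|$, we get
\begin{equation}\label{K1}
\frac1{2\pi}\int_{|\omega|\ge r}B(-i\omega)K(i\omega)\dd\omega
=\int_0^MB(u)D(u)\dd u-\frac\delta2+O\Big(\frac{Mr}\lambda\Big).
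\end{equation}
When $K$ is replaced by $e^K-1$, all the poles on the negative axis cancel:
\[
Q(s):=B(-s)\big(e^{K(s)}-1\big)
=\frac s{s-\lambda}\cdot\frac{E_a(s)-E_b(s)}{E_b(-s)} .
\]
So $Q$ has no pole in $\{\re s\le0,\ s\ne0\}$, and $Q(s)=\delta/s+O(s^{-2})$
at infinity, for fixed $a$ and $b$. For $\re s\le0$, we have
$|E_a(s)|\le|E_a(-s)|$, and likewise for $b$. If moreover $|s|=r$, Lemma
\ref{L-FREQ} yields $|Q(s)|\le|e^{K(-s)}|+1\le e+1$. By Cauchy's theorem in
the left half-plane with the half-disc of radius $r$ removed,
\begin{equation}\label{K2}
\frac1{2\pi}\int_{|\omega|\ge r}Q(i\omega)\dd\omega=-\frac\delta2+O(r).
\end{equation}
Since $|e^K-1-K|\le|K|^2$ on $\Omega$, the left-hand sides of \eqref{K1} and
\eqref{K2} differ by $O(L^6)$. Hence $\int BD=O(r^3)$.

For $u>0$, we have $|B|\le2u/\lambda$ on the disc $|s-u|<u$, so that
$|B'(u)|\le2/\lambda$. It follows that
\[
\int_0^MB(u+\eps)D(u)\dd u=O(r^3+M\eps/\lambda)=O(r^9).
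\]
By \eqref{CEP}, $\int\psi_b(k_b-k_a)\dd t=-\int(1-B(u+\eps))D(u)\dd u$, and
\eqref{IN2} follows.

For \eqref{IN3}, we use the identity $|1-B|^2=2\re(1-B)-(1-|B|^2)$ on the line
$\re s=x$. Plancherel's theorem and Fourier inversion give
\[
\|\varphi_b\|_{(x)}^2
=\varphi_b(0)-\frac1{2\pi}\int_{\mathbb R}\big(1-|B(x+i\omega)|^2\big)\dd\omega,
\qquad\varphi_b(0)=2|b|+\lambda .
\]
Adding the contributions of the factors of $B$, we find for $0\le x\le2\eps$
\[
0\le1-|B(x+i\omega)|^2
\le\min\Big(1,\frac{4x|b|+\lambda^2+2\lambda x}{\omega^2}\Big)
\le\min\Big(1,\frac{C\lambda^2}{\omega^2}\Big).
\]
Thus $\|\varphi_b\|_{(x)}^2=2|b|+O(\lambda)$. Finally, \eqref{IN2},
\eqref{CLOSE} and the Cauchy--Schwarz inequality give
$|b|-|a|=O(r^{10}L^3)$, which proves \eqref{IN3}.
\end{proof}

The last lemma uses the notation of Theorem \ref{T-PRED} and of its proof.

\begin{lem}\label{L-EN}
{\rm(i)} If $q\le p$ and $y_1,\dots,y_q\in[0,L]$, then
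\[
\cE(y_1,\dots,y_q)\le\Lambda+C(q+q_*)\log L .
\]
{\rm(ii)} There exist $q\le\min(p,L^2/4)$ and points of $[10\log L,L]$, at
mutual distance at least $1/L$, such that
$\cE(y_1,\dots,y_q)\ge\Lambda-Cq_*\log L$.
\end{lem}

\begin{proof}
If $p\le L^2/(2\pi^2)$, put $\nu=L/2-\pi\sqrt{p/2}$ and $v(y)=(y/2-\nu)_+$.
Otherwise, put $\nu=0$ and $v=V$. Let $\varrho=2v/\pi^2$ on $[0,L]$. Direct
integration shows that $\int\varrho=p$ in the first case, and that in both
cases
\begin{equation}\label{LAM}
\Lambda=\int_0^L\Big(\nu+\frac v2\Big)\varrho\dd y .
\end{equation}
The function $v$ is $\frac12$-Lipschitz. Its maximum and the length of its
support are $O(\sqrt{q_*})$. We have $V\le\nu+v+2\log L$ on $[0,L]$ and
$V\ge\nu+v$ on $[2\nu,L]$. Finally, the expansion
$w(x)=2\sum_{k\text{ odd}}e^{-k|x|}/k$ gives $\int_{\mathbb R}w=\pi^2/2$.

(i) The kernel $w_1(x)=w(|x|+L^{-2})$ is even, and it is convex and decreasing
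on $(0,\infty)$. By P\'olya's criterion it is positive definite. In addition,
$w_1\le w$, $w_1(0)\le C\log L$ and $\int(w-w_1)\le CL^{-2}\log L$. Extend
$\varrho$ by its boundary values over a length $2\log L$ on each side, and by
zero beyond. Call the extension $\wt\varrho$. The Lipschitz property and the
exponential decay of $w$ give $w_1*\wt\varrho\ge v-C$ on $[0,L]$. Positive
definiteness, applied to $\sum_j\delta_{y_j}-\wt\varrho(y)\dd y$, yields
\begin{align*}
\sum_{i<j}w(y_i-y_j)
&\ge\sum_j(w_1*\wt\varrho)(y_j)-\frac{\pi^2}4\int\wt\varrho^{\,2}
-\frac q2w_1(0)\\
&\ge\sum_jv(y_j)-\frac12\int_0^Lv\varrho-C(q+q_*)\log L .
\end{align*}
Hence $\cE\le\nu q+\frac12\int v\varrho+C(q+q_*)\log L$. Since
$\nu q\le\nu\int\varrho$ in both cases, (i) follows from \eqref{LAM}.

(ii) If $L^2/(2\pi^2)<p<L^2$, replace $p$ by $\lfloor L^2/(2\pi^2)\rfloor$.
This does not increase $V$, and it changes $\Lambda$ by $O(L^2\log L)$. We may
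thus assume that $\int\varrho\le\min(p,L^2/4)$. Choose
$y_0<y_1<\dots<y_q=L$ such that each $[y_{j-1},y_j]$ has $\varrho$-mass one,
with $q$ as large as possible subject to $y_0\ge\max(2\nu,10\log L)$. The
spacings are at least $1/L$ because $\varrho\le L$.

If $2\nu\ge10\log L$, then $q=p$ and no mass is left out. Otherwise
$q_*\ge cL^2$ and the mass left out is $O(L\log L)$. In both cases, $[0,y_0]$
contributes $O(q_*\log L)$ to \eqref{LAM}. By the Lipschitz property,
\[
\sum_{j=1}^qV(y_j)\ge\int_{y_0}^L(\nu+v)\varrho\dd y-C\sqrt{q_*}.
\]
For $j\ge i+2$, the monotonicity of $w$ gives
\[
w(y_j-y_i)\le\int_{y_i}^{y_{i+1}}\!\!\int_{y_{j-1}}^{y_j}
w(x'-x)\varrho(x')\varrho(x)\dd x'\dd x .
\]
By Young's inequality, the sum of these terms is at most
$\frac{\pi^2}4\int_{y_0}^L\varrho^2=\frac12\int_{y_0}^Lv\varrho$. Neighboring
pairs contribute at most $qw(1/L)\le Cq\log L$, and (ii) follows.
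\end{proof}

\section{A TESTING PROCEDURE AND ITS LIMITS}\label{SC-TEST}

Fix $\theta_0<0$, and consider testing $\mathcal H_0:\theta^*=\theta_0$
against $\mathcal H_1:\theta^*\ne\theta_0$, the height and the individual
parameters being nuisance parameters. Let $z_\alpha$ be the
$(1-\alpha/2)$-quantile of $\Phi$, and reject $\mathcal H_0$ when
\[
\sqrt T\,|\wt\theta_T-\theta_0|>z_\alpha\sqrt{-2\theta_0}.
\]
By Theorem \ref{T-AN}, the rejection probability tends to $\alpha$ uniformly
over all towers satisfying $\mathcal H_0$. Against
$\theta^*=\theta_0+h/\sqrt T$, it tends uniformly to the limiting power of the
usual test for a single Ornstein-Uhlenbeck process. Likewise,
$\wt\theta_T/\theta^*$ tends to $1$ in probability uniformly on $\cT_T$, so
the interval with endpoints
$\wt\theta_T\pm z_\alpha(-2\wt\theta_T/T)^{1/2}$ has asymptotic coverage
$1-\alpha$ uniformly on $\cT_T$.

Suppose now that, as in \cite{ACC}, the $\theta_j$ may also come in conjugate
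pairs with negative real part. The process $X$ and the sum $\theta^*$ are
still real, but no such procedure exists.

\begin{thm}\label{T-CPLX}
For all $T>0$ and $m>0$, and for every estimator $\check\theta$,
\[
\sup_\theta P_\theta\big(|\check\theta-\theta^*|\ge m/2\big)\ge\frac12,
\]
where the supremum is over complex towers of all heights with
$\theta^*\in\{-m,-2m\}$.
\end{thm}

\begin{proof}
We work on $[0,T]$. Put $\omega_j=2\pi j/T$ and
\[
f_n(t)=\frac mn\sum_{j=1}^n\cos(\omega_jt),\qquad
E^{(k)}(s)=\big(1+k\cL f_n(s)\big)\prod_{j=1}^n\Big(1+\frac{\omega_j^2}{s^2}\Big)
\]
for $k=1,2$. Then $s^{2n}E^{(k)}(s)$ is a real monic polynomial of degree
$2n$, whose next coefficient is $km$. It does not vanish at $\pm i\omega_j$.
It has no other zero in the closed right half-plane either, because
$\cL f_n(s)=\frac mn\sum_js/(s^2+\omega_j^2)$ has nonnegative real part there.
So $E^{(k)}$ defines a complex tower of height $2n$ with $\theta^*=-km$.

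We have $E^{(2)}/E^{(1)}=1+\cL g_n$ with $g_n=f_n-f_n*f_n+\cdots$. Since
$\|f_n\|_{L^2(0,T)}^2=m^2T/(2n)$, the function $g_n$ tends to zero in
$L^2(0,T)$. As in \eqref{KL}, the Kullback--Leibler divergence between the two
laws is $\frac12\int_0^T(T-t)g_n(t)^2\dd t$. Hence their total variation
distance tends to zero as $n\to\infty$. The events
$\{|\check\theta+m|<m/2\}$ and $\{|\check\theta+2m|<m/2\}$ are disjoint, and
the theorem follows.
\end{proof}

\end{document}
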